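# What Partial Collapse Gains: Monte Carlo Variance for Gaussian Targets and Convergence Rates for Random Designs

Claude

*Autonomous unpublished manuscript*

Partially collapsed Gibbs samplers are built on two expectations: marginalization improves a sampler, and permutation hardly matters. Neither holds for the convergence rate of an arbitrary target. We prove precise forms of both. For every Gaussian target, and every partially collapsed sampler that draws each component once after trimming, we find the Monte Carlo covariance of the sample mean exactly. It depends only on which pairs of components share a step. Partial collapse never lowers the multivariate effective sample size, but whenever it helps one linear summary it harms another. We then study Gaussian linear regression with known error variance, a flat prior, and finitely many independent groups of Gaussian covariates whose sizes are proportional to the sample size. In this limit, no combination of marginalization, permutation, and trimming increases the spectral radius of an ordinary Gibbs sampler. We compute the limiting spectral radius for ordinary samplers and for samplers that collapse one group out of consecutive steps.

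## 1 Introduction

A *partially collapsed Gibbs* (PCG) sampler is derived from an ordinary Gibbs sampler in three stages (van Dyk and Park, 2008). Marginalization enlarges the set of components drawn in some steps, permutation reorders the steps, and trimming deletes draws that are overwritten before they are used. The result has the correct stationary distribution. The remaining question is whether it improves on its parent, and by how much.

Van Dyk and Park show that marginalizing in the first step cannot increase the lag-one maximal autocorrelation. That quantity only bounds the spectral radius, and the spectral radius itself can increase under blocking, even for Gaussian targets (Liu *et al.*, 1994; Roberts and Sahu, 1997). Positive results are available under positive dependence, either for blocking with Gaussian targets (Roberts and Sahu, 1997) or for monotone systems started from an extreme state (Peres and Winkler, 2013). For general targets, Mak and Hobert (2026) show that the existence of a spectral gap is inherited from the ordinary sampler. These results do not order the rates when partial correlations have both signs, and they do not measure the gain.

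We give two answers. The first concerns *Monte Carlo variance*. It holds for every Gaussian target and every sampler that draws each component once after trimming. The covariance of the sample mean is given by a maximum determinant completion of the precision matrix (Theorem 1). Consequently, the principal variance ratios of a PCG sampler to its parent have arithmetic mean exactly one and geometric mean at most one. For regression on independent groups of Gaussian covariates, this gives an exact finite-sample formula for the expected autocorrelation time (Theorem 2).

The second answer concerns the *rate of convergence* in the same regression model, when the number of coefficients is a fixed fraction of the sample size. In the limit, marginalization in any steps can only reduce the maximal autocorrelation at every lag, and the order of an ordinary sampler does not affect its spectral radius (Theorems 3–5). The reason is a monotonicity that is absent from the posterior distribution but appears in the limit: traces of products of the Gibbs projections become return probabilities of a monotone Markov chain on strings.

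Several ideas are borrowed. Maximum determinant completion is due to Dempster (1972) and Grone *et al.* (1984). For ordinary Gaussian samplers, our covariance formula follows from their representation by matrix splittings (see Fox and Parker, 2017), and Atenekeng Kahou *et al.* (2007) give an explicit splitting for overlapping linear solvers. The chain on strings is of the Hecke algebra type used by Diaconis and Ram (2000), and we use it in the spirit of Peres and Winkler (2013). The rate calculation builds on an identity of Haagerup (1997).

## 2 Motivating Examples

Van Dyk and Park (2008) begin with a Gaussian one-way random effects model with known variances. Its two-step Gibbs sampler has convergence rate $\lambda=0.999$, while its PCG sampler gives independent draws. Compare the Monte Carlo variances of the two samplers for linear summaries of the parameters. By Theorem 1 below, the principal ratios, PCG to parent, are
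$$1-\sqrt\lambda,\quad 1,\ \dots,\ 1,\quad 1+\sqrt\lambda .$$
Collapsing divides one variance by about 2000 and nearly doubles another. The ratios average to one, and their product is $1-\lambda$. We shall see that this pattern is general.

For an example that is not a case of blocking, take a regression whose coefficients fall into four groups. An ordinary sampler is

Step 1: Draw $\beta_1$ given $(\beta_2,\beta_3,\beta_4)$, (Sampler 2.1)

Step 2: Draw $\beta_2$ given $(\beta_1,\beta_3,\beta_4)$,

Step 3: Draw $\beta_3$ given $(\beta_1,\beta_2,\beta_4)$,

Step 4: Draw $\beta_4$ given $(\beta_1,\beta_2,\beta_3)$.

Collapsing $\beta_4$ out of the first two steps leads to

Step 1: Draw $\beta_1$ given $(\beta_2,\beta_3)$, (Sampler 2.2)

Step 2: Draw $(\beta_2,\beta_4)$ given $(\beta_1,\beta_3)$,

Step 3: Draw $\beta_3$ given $(\beta_1,\beta_2,\beta_4)$.

Suppose there are $n$ observations and each group has $n/5$ independent Gaussian covariates. Table 1 gives the limits as $n\to\infty$, evaluated from the formulas of Section 4. Its first row is the same for all 24 orders of Sampler 2.1.

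Table 1: Limiting Performance of Four Samplers.

| Sampler | Sets drawn before trimming | Spectral radius | Expected average autocorrelation time |
|---|---|---|---|
| Ordinary (2.1) | {1}, {2}, {3}, {4} | 0.971 | 4.0 |
| Blocked | {1}, {2,4}, {3} | 0.966 | 3.5 |
| Partially collapsed (2.2) | {1,4}, {2,4}, {3} | 0.960 | 3.0 |
| Completely collapsed | {1,4}, {2,4}, {3,4} | 0.949 | 2.5 |

## 3 Basic Tools

Let $X=(X_1,\dots,X_K)$ have components of dimensions $d_1,\dots,d_K$, and put $d=\sum_jd_j$. A *sweep* is a sequence $A_1,\dots,A_m$ of nonempty sets with union $\{1,\dots,K\}$. Its Step $i$ draws $X_{A_i}$ from its conditional distribution given the other components. An ordinary sampler uses each singleton once, and marginalization replaces some of the $A_i$ by larger sets.

Put
$$B_i=A_i\cap A_{i+1},\qquad B_m=\varnothing,\qquad N_i=A_i\setminus B_i .$$
The draw of $X_{B_i}$ in Step $i$ can be trimmed without changing the transition kernel, which leaves a draw of $X_{N_i}$. We may therefore analyze every sampler in its untrimmed form.

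We call a sweep *fully trimmable* if the steps containing any given component are consecutive. Equivalently, the $N_i$ partition $\{1,\dots,K\}$, so that each component is drawn once after trimming. All four sweeps in Table 1 are of this kind. A step with $N_i=\varnothing$ has no effect and can be deleted.

**3.1 Completion.** For a fully trimmable sweep, let $G=\bigcup_iA_i\times A_i$ be the set of pairs of components that share a step. Let $Q$ be a positive definite $d\times d$ matrix with principal submatrices $Q_A$. Define
$$C_i=Q_{N_iB_i}Q_{B_i}^{-1},\qquad S_i=Q_{N_i}-C_iQ_{B_iN_i},\qquad U_ix=x_{N_i}-C_ix_{B_i}.$$
Let $U$ have row blocks $U_i$, and let $S$ be block diagonal with blocks $S_i$. Since $B_i\subset N_{i+1}\cup\dots\cup N_m$, the matrix $U$ is block triangular with identity diagonal. Put
$$D=U^{-1}SU^{-\top},\qquad\text{so that}\qquad \det D=\prod_{i=1}^m\frac{\det Q_{A_i}}{\det Q_{B_i}}. \tag{1}$$
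An empty determinant equals one. The following lemma is classical, and we include its short proof.

**Lemma 1** *The matrix $D$ agrees with $Q$ on the blocks in $G$. If $D'$ is any positive definite matrix with this property, then $\operatorname{tr}(D^{-1}D')=d$ and $\det D'\le\det D$, with equality of determinants only if $D'=D$. In particular, $D$ depends only on $G$ and on the blocks of $Q$ in $G$.*

Proof: Take independent $\varepsilon_i\sim \mathrm N(0,S_i)$, and set $Y_{N_i}=C_iY_{B_i}+\varepsilon_i$ for $i=m,\dots,1$. Then $Y$ has covariance $D$. Since $B_i\subset A_{i+1}$, backward induction shows that $Y_{A_i}$ has covariance $Q_{A_i}$. This proves the first assertion.

The matrix $D^{-1}=\sum_iU_i^\top S_i^{-1}U_i$ vanishes outside $G$. Hence $\operatorname{tr}(D^{-1}D')=\operatorname{tr}(D^{-1}D)=d$. Apply the inequality of arithmetic and geometric means to the eigenvalues of $D^{-1/2}D'D^{-1/2}$. ■

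**3.2 Projection.** By the *random design model* we mean
$$y=Z_1\beta_1+\dots+Z_K\beta_K+\varepsilon,\qquad \varepsilon\sim \mathrm N(0,\sigma^2I_n), \tag{2}$$
with $\sigma$ known, a flat prior on $\beta$, and $n>d$. The $n\times d_j$ matrices $Z_j$ are independent, and the rows of $Z_j$ are independent $\mathrm N(0,\Gamma_j)$ vectors with $\Gamma_j$ positive definite. The target is the posterior distribution of $\beta$. A linear change of each $\beta_j$ affects none of the criteria below, so we take $\Gamma_j=I$.

Write $Z=(Z_1,\dots,Z_K)$, and let $\hat\beta$ be the least squares estimate. Let $P_A$ project onto the orthogonal complement of the columns of $Z_A=(Z_j:j\in A)$, and put $P_*=P_{\{1,\dots,K\}}$. Under the target, $\eta=Z(\beta-\hat\beta)/\sigma$ is standard normal on the column space of $Z$. A draw of $\beta_A$ replaces $\eta$ by $P_A\eta$ plus independent centered Gaussian noise. Define
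$$F_n=P_{A_m}\cdots P_{A_1},\qquad T_n=F_n-P_* .$$
Thus $F_n$ agrees with $T_n$ on the column space of $Z$. On its orthogonal complement, $F_n$ is the identity and $T_n$ is zero.

The maximal correlation of two jointly Gaussian vectors is their largest canonical correlation (Kolmogorov and Rozanov, 1960). Hence the lag-$t$ maximal autocorrelation of the sampler, and the spectral radius of its forward operator on centered functions, are
$$\rho_n(t)=\|T_n^t\|,\qquad r_n=\lim_{t\to\infty}\|T_n^t\|^{1/t}.$$

In the *proportional limit*, $K$ and the sweep are fixed, and $d_j=\gamma_jn$ for fixed positive rationals with $\gamma=\sum_j\gamma_j<1$. We let $n\to\infty$ through the values for which all $d_j$ are integers. Write $\gamma_A=\sum_{j\in A}\gamma_j$.

We use standard facts about $W_j=Z_jZ_j^\top/n$. There are freely independent positive operators $w_1,\dots,w_K$, in a von Neumann algebra with a faithful normal tracial state $\tau$, such that
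$$n^{-1}\operatorname{tr}f(W_1,\dots,W_K)\to\tau\{f(w_1,\dots,w_K)\},\qquad \|f(W_1,\dots,W_K)\|\to\|f(w_1,\dots,w_K)\| \tag{3}$$
in probability for every noncommutative polynomial $f$. This is the strong asymptotic freeness of Gaussian orthogonal and deterministic matrices (Fan *et al.*, 2021), with $Z$ regarded as an off-diagonal block. Freeness means that a product of elements of trace zero has trace zero whenever neighboring factors come from different members of the free family of algebras.

The operator $w_A=\sum_{j\in A}w_j$ has the Marchenko–Pastur law, with mass $1-\gamma_A$ at zero and the rest on $[(1-\sqrt{\gamma_A})^2,(1+\sqrt{\gamma_A})^2]$. The smallest nonzero eigenvalue of $\sum_{j\in A}W_j$ converges to the left endpoint (Silverstein, 1985). By polynomial approximation, (3) therefore extends to the projections $P_A$. Their limits $p_A$ project onto the kernels of the $w_A$. In particular, $p_1,\dots,p_K$ are free, $\tau(p_j)=1-\gamma_j$, and $p_A$ projects onto the intersection of the ranges of the $p_j$ with $j\in A$.

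Put $F=p_{A_m}\cdots p_{A_1}$ and $T=F-p_*$. Then, in probability,
$$\rho_n(t)\to\rho(t)=\|T^t\|,\qquad\text{and we define}\qquad r=\lim_{t\to\infty}\rho(t)^{1/t}. \tag{4}$$

We have $r\le\|T\|<1$. Otherwise, there would be unit vectors orthogonal to the range of $p_*$ whose norms are almost preserved by $F$. They would be almost fixed by each $p_{A_i}$, hence by each $p_j$, and so almost annihilated by each $w_j$. This contradicts $\sum_jw_j\ge(1-\sqrt\gamma)^2(1-p_*)$.

Because $T_n$ is not normal, (4) does not by itself imply $r_n\to r$. We return to this point in Theorem 5.

**3.3 Censoring.** The next lemma is the source of our rate comparisons.

**Lemma 2** *If $E_i\subset E_i'\subset\{1,\dots,K\}$ for $i=1,\dots,k$, then*
$$\tau(p_*)\le\tau(p_{E_1'}\cdots p_{E_k'})\le\tau(p_{E_1}\cdots p_{E_k}).$$

Proof: Consider finite strings in the letters $1,\dots,K$ with no two neighboring letters equal, including the empty string $\varnothing$. For a string $g$, let $g^{-j}$ be $g$ with its first letter removed if that letter is $j$, and let it be $g$ otherwise. Let $g^{+j}=jg^{-j}$. On functions of strings define
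$$(\Pi_jf)(g)=(1-\gamma_j)f(g^{-j})+\gamma_jf(g^{+j}).$$
Each $\Pi_j$ is idempotent. Write $\delta_g$ for the indicator of $g$. We claim that
$$\tau(p_{j_1}\cdots p_{j_l})=(\Pi_{j_1}\cdots\Pi_{j_l}\delta_\varnothing)(\varnothing). \tag{5}$$

If $g$ does not begin with $j$, then
$$\{\Pi_j-(1-\gamma_j)\}\delta_g=(1-\gamma_j)\delta_{jg}.$$
Thus a nonempty product of the centered operators $\Pi_j-(1-\gamma_j)$, with distinct neighboring indices, sends $\delta_\varnothing$ to a function that vanishes at $\varnothing$. The corresponding product of centered $p_j$ has trace zero by freeness. By idempotence, every word is a linear combination of the identity and such products, with the same coefficients for $\Pi$ as for $p$. This proves (5).

Write $g\preceq h$ if $g$ is a subsequence of $h$. In that case $g^{-j}\preceq h$. Since $g^{-j}$ does not begin with $j$, its embedding in $h$ cannot use an initial $j$ of $h$. Therefore $g^{-j}\preceq h^{-j}$, and hence $g^{+j}\preceq h^{+j}$. It follows that $\Pi_j$ preserves the class of functions that are nonincreasing for $\preceq$.

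This class contains $\delta_\varnothing$, and each of its members satisfies $(\Pi_jf)(\varnothing)\le f(\varnothing)$. By (5), putting an extra $p_j$ at the front of a word cannot increase its trace. Since the trace is invariant under cyclic shifts, the same holds for an insertion at any position.

Finally, $(\prod_{j\in E}p_j)^l$, with factors in increasing order, converges strongly to $p_E$ as $l\to\infty$ (Halperin, 1962). When $E\subset E'$, the word for $E'$ arises from the word for $E$ by insertions. Passing to the limit gives the second inequality. Applying it with every larger set equal to $\{1,\dots,K\}$ gives the first. ■

Since $p_Ap_*=p_*p_A=p_*$, a nonempty word in $T$ and $T^*$ equals the same word in $F$ and $F^*$, minus $p_*$. By Lemma 2, *its trace is nonnegative and cannot increase under marginalization.*

**Lemma 3** *The number $r$ belongs to the spectrum of $T$.*

Proof: For $|z|>r$, expand $R(z)=(z-T)^{-1}=\sum_{t\ge0}z^{-t-1}T^t$. Nonnegativity of the traces of words gives
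$$\tau[\{R(z)^*R(z)\}^k]\le\tau[\{R(|z|)^*R(|z|)\}^k].$$
For a faithful trace, $\|a\|=\lim_k\tau\{(a^*a)^k\}^{1/(2k)}$. Thus $\|R(z)\|\le\|R(|z|)\|$. The left side is unbounded as $z$ approaches a spectral point of modulus $r$, so the right side is unbounded as $|z|\downarrow r$. ■

**3.4 Multiplication.** To locate $r$, we follow two scalar features of the resolvent. Fix $u>1$. Say that an operator $a$ has *$u$-parameters* $(\varphi,\psi)$, with $\varphi>0$, if $1-ua/\varphi$ is invertible,
$$b=(1-u)(1-ua/\varphi)^{-1}-1$$
has trace zero, and
$$\psi=\frac{1+u^2\theta}{1+\theta},\qquad\text{where}\qquad\theta=\frac{\tau(b^*b)}{u^2}. \tag{6}$$
Thus $1\le\psi<u^2$, and $\psi$ approaches $u^2$ only if the resolvent becomes unbounded.

A projection $p$ of trace $1-g>0$ has $u$-parameters
$$\varphi=1+g(u-1),\qquad\psi=1+g(u^2-1). \tag{7}$$
Indeed, this choice of $\varphi$ gives $b=-u(1-p)+ugp/(1-g)$ and $\theta=g/(1-g)$.

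**Lemma 4** *Suppose $a_1$ and $a_2$ generate free $*$-algebras and have $u$-parameters $(\varphi_1,\psi_1)$ and $(\varphi_2,\psi_2)$. If $\psi_1\psi_2<u^2$, then $a_1a_2$ has $u$-parameters $(\varphi_1\varphi_2,\psi_1\psi_2)$.*

Proof: We have $ua_i/\varphi_i=(u+b_i)(1+b_i)^{-1}$. Multiplying out gives the identity of Haagerup (1997),
$$(1+b_1)\Big(1-\frac{u\,a_1a_2}{\varphi_1\varphi_2}\Big)(1+b_2)=(1-u)\Big(1-\frac{b_1b_2}{u}\Big).$$
A product of two $*$-free elements of trace zero has spectral radius $\{\tau(b_1^*b_1)\tau(b_2^*b_2)\}^{1/2}$ (Haagerup and Larsen, 2000, Proposition 4.1). The condition $\psi_1\psi_2<u^2$ is equivalent to $u^2\theta_1\theta_2<1$, so the right side is invertible. The element $b$ for the product then satisfies
$$1+b=\sum_{k\ge0}u^{-k}(1+b_2)(b_1b_2)^k(1+b_1).$$

By freeness, distinct alternating words in $b_1,b_2$ are orthogonal for the trace inner product, and the squared norm of a word is the product of the squared norms of its letters. Hence $\tau(b)=0$ and
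$$1+u^2\theta=\frac{(1+u^2\theta_1)(1+u^2\theta_2)}{1-u^2\theta_1\theta_2}.$$
Solving for $\theta$ gives $1+\theta=(1+\theta_1)(1+\theta_2)/(1-u^2\theta_1\theta_2)$. The ratio of these two expressions is $\psi_1\psi_2$. ■

## 4 Theory

**4.1 Monte Carlo Variance.** For a sampler $X^{(0)},X^{(1)},\dots$ started from its target, let
$$V=\lim_{t\to\infty}t^{-1}\operatorname{Cov}\big(X^{(1)}+\dots+X^{(t)}\big).$$
If the target has covariance $\Sigma$, the multivariate effective sample size per iteration is $(\det\Sigma/\det V)^{1/d}$ (Vats *et al.*, 2019).

Say that a target has *linear regressions* if it has a finite nonsingular covariance and $\mathrm E(X_A\mid X_{A^c})$ is affine for every set $A$ in the sweeps considered. Every nonsingular Gaussian target qualifies, as does every elliptical target with a finite nonsingular covariance.

**Theorem 1** *Let the target have linear regressions, and put $Q=\Sigma^{-1}$. For every fully trimmable sweep,*
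$$V=\Sigma D\Sigma,$$
*with $D$ given by (1). Thus $V$ depends on the sweep only through $G$. If a second fully trimmable sweep has $G'\supset G$, then*
$$\operatorname{tr}(V^{-1}V')=d\qquad\text{and}\qquad\det V'\le\det V, \tag{8}$$
*with equality of determinants only if $V'=V$.*

Proof: Center the target. An affine conditional mean is the best linear predictor, so
$$X_A-\mathrm E(X_A\mid X_{A^c})=Q_A^{-1}(QX)_A ,$$
and this residual has covariance $Q_A^{-1}$. For $A=A_i$, the partitioned inverse formula shows that its $N_i$ part is $S_i^{-1}U_iQX$, with covariance $S_i^{-1}$.

Let $X^{(s,i)}$ be the state after Step $i$ of iteration $s$ of the untrimmed sampler, and put
$$\xi_i^{(s)}=S_i^{-1}U_iQX^{(s,i)}.$$
Each $X^{(s,i)}$ has the target distribution, and $\xi_i^{(s)}$ has mean zero given everything before that step. Hence the $\xi_i^{(s)}$ are uncorrelated, and the stacked vector $\xi^{(s)}$ has covariance $S^{-1}$.

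The columns $B_i$ of $U_iQ$ vanish, because $Q_{N_iB_i}-C_iQ_{B_i}=0$. If $j\notin B_i$, the run of steps containing $j$ has either ended by Step $i$ or not yet begun. Thus $X_j^{(s,i)}$ equals $X_j^{(s)}$ for every $s$, or it equals $X_j^{(s-1)}$ for every $s$. Summation gives
$$\sum_{s=1}^t\xi^{(s)}=S^{-1}UQ\sum_{s=1}^tX^{(s)}+J\,(X^{(0)}-X^{(t)})$$
for a fixed matrix $J$. The last term has bounded variance. Therefore
$$V=\Sigma U^{-1}S\,S^{-1}SU^{-\top}\Sigma=\Sigma D\Sigma .$$

If $G'\supset G$, then $D'$ agrees with $Q$ on $G$. The matrix $V^{-1}V'$ is similar to $D^{-1}D'$, so Lemma 1 gives (8). ■

For an ordinary sampler, $G$ contains only the pairs $(j,j)$. Hence (8) compares it with every fully trimmable PCG sampler derived from it, whatever permutation is used. The multivariate effective sample size can only increase, and (1) gives the factor exactly.

The trace identity shows that uniform improvement is impossible. If $V'\ne V$, then $V^{-1}V'$ has eigenvalues on both sides of one, so some linear summary is estimated less precisely after partial collapse.

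Another natural criterion is $\operatorname{tr}(\Sigma^{-1}V)/d$. This is the average integrated autocorrelation time over any $d$ uncorrelated standardized linear summaries. In the random design model, its expectation is found by counting pairs.

**Theorem 2** *In model (2), let $n\ge d+2$, with any number of components. For a fully trimmable sweep, let $M$ be the number of unordered pairs of scalar coefficients that never share a step. Then, averaging over the design,*
$$\mathrm E\Big\{\frac{\operatorname{tr}(\Sigma^{-1}V)}{d}\Big\}=1+\frac{2M}{d(n-d-1)}.$$

Proof: By Theorem 1 the trace is $\operatorname{tr}(Q^{-1}D)$. It is unchanged by scaling $Q$, so take $Q=Z^\top Z$. If $M=0$, then $D=Q$ and the result holds.

Otherwise, recall that $Q$ has density proportional to $(\det Q)^ae^{-\operatorname{tr}Q/2}$, where $a=(n-d-1)/2>0$. Condition on the blocks in $G$. This fixes both $\operatorname{tr}Q$ and $D$. The remaining entries form a vector $q\in\mathbb R^M$. Its density is proportional to $f(q)=(\det Q)^a$ on the bounded convex set where $Q$ is positive definite. If $q^0$ lists the corresponding entries of $D$, then
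$$\operatorname{tr}(Q^{-1}D)-d=\operatorname{tr}\{Q^{-1}(D-Q)\}=\frac{(q^0-q)^\top\nabla f(q)}{a\,f(q)}.$$
The function $f$ is bounded and log-concave, and it vanishes on the boundary. Its partial derivatives are therefore integrable, and integration by parts gives $\int(q^0-q)^\top\nabla f=M\int f$. The conditional expectation of the display is $M/a$. ■

For example, suppose that the components are scalar and no step may involve more than $b\le d$ of them. In a fully trimmable sweep, order the components by their last steps. A component that shares a step with a later component also shares its own last step with it, so it has at most $b-1$ later partners. The sliding windows $A_i=\{i,\dots,i+b-1\}$ attain the resulting bound of $(b-1)(d-b/2)$ shared pairs, and so they minimize the expectation in Theorem 2. Disjoint blocks reach at most $(b-1)d/2$ pairs.

**4.2 Rate of Convergence.** We turn to the criteria used by van Dyk and Park (2008). Here the sweeps need not be fully trimmable. Primes refer to the modified sampler.

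**Theorem 3** *Consider model (2) in the proportional limit.*

*(a) Marginalizing any components in any steps of any sweep gives $\rho'(t)\le\rho(t)$ for every $t\ge1$, and $r'\le r$.*

*(b) Every sampler obtained from an ordinary Gibbs sampler by marginalization, permutation, and trimming satisfies*
$$\Pr(r_n'\le r_n+\epsilon)\to1\qquad\text{for every }\epsilon>0.$$

Proof: By the observation following Lemma 2, marginalization cannot increase $\tau\{(T^{*t}T^t)^k\}$. Taking $2k$th roots and letting $k\to\infty$ gives $\rho'(t)\le\rho(t)$. Taking $t$th roots and letting $t\to\infty$ gives $r'\le r$.

The sampler in (b) has the kernel of a marginalization of some permutation of its parent. Theorem 4(a) below shows that this permutation has the same $r$ as the parent, so $r'\le r$. Theorem 5 below gives $r_n'\le r'+o_P(1)$ and $r_n=r+o_P(1)$. ■

Two results remain to be proved. The first computes $r$, both for ordinary samplers and for samplers of the type of Sampler 2.2.

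**Theorem 4** *Consider model (2) in the proportional limit.*

*(a) For an ordinary sampler with $K\ge2$ steps, in any order, put $\Phi(x)=\prod_{j=1}^K\{1+\gamma_j(x-1)\}$. Then*
$$r=\frac{\Phi(u_*)}{u_*},\qquad\text{where }u_*>1\text{ is the unique solution of }\ \Phi(u_*^2)=u_*^2 .$$

*(b) Let $1\le k\le K-2$, and take the sweep $\{1,K\},\dots,\{k,K\},\{k+1\},\dots,\{K-1\}$. Put $\alpha=1-\gamma_K$ and $v=v(u)=u/\{1+\gamma_K(u-1)\}$, and let*
$$\Phi_1(x)=\prod_{j=1}^k\Big\{1+\frac{\gamma_j}{\alpha}(x-1)\Big\},\qquad\Phi_0(x)=\prod_{j=k+1}^{K-1}\{1+\gamma_j(x-1)\}.$$
*Then $r=\Phi_0(u)\Phi_1(v)/v$, evaluated at the smallest solution $u=u_*>1$ of*
$$\Phi_0(u^2)\Big[u^2-\alpha(u^2-1)\frac{v^2-\Phi_1(v^2)}{v^2-1}\Big]=u^2. \tag{9}$$

Proof: In each case we find the $u$-parameters of $F$ for $1<u<u_*$.

In (a), $\Phi$ is strictly convex and superlinear on $[1,\infty)$, with $\Phi(1)=1$ and $\Phi'(1)=\gamma<1$. Hence $u_*$ exists and is unique, and $\Phi(u^2)<u^2$ for $1<u<u_*$. By (7) and repeated use of Lemma 4, $F$ has $u$-parameters $(\Phi(u),\Phi(u^2))$ on this interval.

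In (b), write $\Psi(u)$ for the left side of (9). As $u\downarrow1$,
$$\Psi(u)=1+\gamma(u^2-1)+o(u-1),$$
so $\Psi(u)<u^2$ just above one. Take any $u>1$ with $\Psi(u)<u^2$. Then $v>1$ and $\Phi_1(v^2)<v^2$.

Given $Z_K$, the matrices $P_{\{K\}}Z_j$ are independent standard Gaussian matrices in a space of dimension $\alpha n$. Thus, in the algebra compressed by $p_K$, with trace $\tau/\alpha$, the projections $p_{\{j,K\}}$ for $j\le k$ are free with traces $1-\gamma_j/\alpha$. In that algebra their product $a$ has $v$-parameters $(\Phi_1(v),\Phi_1(v^2))$, by Lemma 4. Let $b^\circ$ and $\theta^\circ$ be the associated quantities.

In the full algebra, take $\varphi=u\Phi_1(v)/v$. The resolvent of $a$ is its compressed resolvent plus $1-p_K$. Since $(1-u)/(1-v)=u/(\alpha v)$, it follows that
$$u+b=\frac{u}{\alpha v}\,(vp_K+b^\circ).$$
Taking traces and squared norms gives $\tau(b)=0$ and $1+\theta=(1+\theta^\circ)/\alpha$. By (6), $1/(1+\theta)=(u^2-\psi)/(u^2-1)$. Thus the second $u$-parameter of $a$ is the bracket in (9).

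The operators $a,p_{k+1},\dots,p_{K-1}$ are $*$-free. Lemma 4 now shows that $F$ has $u$-parameters
$$\big(u\,\Phi_0(u)\Phi_1(v)/v,\ \Psi(u)\big).$$
Also $1+\theta\ge1/\alpha$, so the bracket is at least $1+\gamma_K(u^2-1)$. Since $\Phi_0$ is nonconstant, $\Psi(u)<u^2$ cannot hold for all large $u$. Hence $u_*$ exists.

In both cases, $F$ has $u$-parameters $(\varphi(u),\psi(u))$ on $(1,u_*)$. These extend continuously to the endpoints, with $\varphi(1)=1$ and $\psi(u_*)=u_*^2$. The points $z(u)=\varphi(u)/u$ for $1<u<u_*$ lie outside the spectrum of $F$. By (6), the resolvent is unbounded as $u\uparrow u_*$. Hence $z(u_*)$ lies in the spectrum, and $0<z(u_*)\le1$.

We cannot have $z(u_*)=1$. The trace of $(1-F/z)^{-1}$ has a pole at $z=1$, because $F=T+p_*$ with $\|T\|<1$. Along $z=z(u)$, however, this trace equals $1/(1-u)$, which stays bounded near $u_*$.

By the intermediate value theorem, $F$ has no spectrum in $(z(u_*),1)$. The spectra of $F$ and $T$ agree on $(0,1)$, so Lemma 3 gives $r=z(u_*)$. ■

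Part (a) covers blocked samplers by merging groups. It covers complete collapse of group $K$ by replacing the other $\gamma_j$ with $\gamma_j/\alpha$. For $K=2$ it reduces to
$$r=\Big\{\sqrt{\gamma_1(1-\gamma_2)}+\sqrt{\gamma_2(1-\gamma_1)}\Big\}^2,$$
the upper edge of the law of squared canonical correlations in Wachter (1980).

The last result shows that $r$ describes the spectral radius of the finite sampler.

**Theorem 5** *In model (2) in the proportional limit, every sweep satisfies $r_n\le r+o_P(1)$. If some component belongs to exactly one step, then $r_n\to r$ in probability. This convergence holds in particular for every fully trimmable sweep.*

Proof: Given $\delta>0$, choose $t_0$ with $\rho(t_0)<(r+\delta)^{t_0}$. By (4), submultiplicativity, and $\|T_n\|\le1$, with probability tending to one,
$$\|T_n^t\|\le C_\delta(r+\delta)^t\qquad\text{for all }t. \tag{10}$$
This proves the upper bound. The final assertion follows from the second: after steps with $N_i=\varnothing$ are deleted, the components in $N_1$ belong only to Step 1.

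For the lower bound we may assume $r>0$. We show that $\|(r-T_n)^{-1}\|$ is large, and then that it could not be so large if $r_n$ were appreciably below $r$. The inverse of a singular matrix is assigned infinite norm.

*The resolvent at $r$ is large.* We use the following theorem of Bandeira *et al.* (2024). Let $H=H_0+\sum_lg_lH_l$ be a symmetric $h\times h$ matrix with independent standard normal $g_l$. Let $H_{\rm free}$ be obtained by replacing the $g_l$ with free standard semicircular variables. Put $\varsigma^2=\|\sum_lH_l^2\|$, and let $\nu^2$ be the norm of the covariance matrix of the entries of $H$. Then, with probability at least $1-e^{-x^2}$, the Hausdorff distance between the spectra of $H$ and $H_{\rm free}$ is at most
$$C\{(\varsigma\nu)^{1/2}(\log h)^{3/4}+\nu x\},$$
where $C$ is universal.

Put $\tilde Z=Z/\sqrt n$. Let $L$ be the square matrix that sends $(x_0,x_1,c_1,\dots,x_m,c_m)$ to the vector with blocks
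$$rx_0-x_m,\qquad x_i+\tilde Z_{A_i}c_i-x_{i-1},\qquad\tilde Z_{A_i}^\top x_i\qquad(i=1,\dots,m).$$
Deleting its first block row and column leaves a block triangular matrix. Its inverse is bounded with probability tending to one, because the singular values of each $\tilde Z_{A_i}$ are bounded away from zero and infinity. Elimination gives $x_i=P_{A_i}x_{i-1}$, so the Schur complement is $r-F_n$. Consequently,
$$\|L^{-1}\|\le C\{1+\|(r-F_n)^{-1}\|\}.$$

Now replace the entries of $Z$ by free semicircular variables. The joint moments of the $\tilde Z_j\tilde Z_j^*$ are then sums over noncrossing pairings. Since $d_j/n=\gamma_j$, they are exactly the limits in (3). Likewise, each $\tilde Z_A^*\tilde Z_A$ has the Marchenko–Pastur law without an atom, and so it is invertible. The same elimination applies, and its Schur complement has the spectrum of $r-F$. By Lemma 3, $L_{\rm free}$ is not invertible.

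Apply the quoted theorem to the symmetric matrix with off-diagonal blocks $L$ and $L^\top$. Here $h=O(n)$, $\varsigma=O(1)$, and $\nu=O(n^{-1/2})$, since each $\tilde Z_j$ occurs a bounded number of times. With probability tending to one, the smallest singular value of $L$ is therefore $O(n^{-1/4}\log n)$. As $r<1$, we obtain
$$\Pr\{\|(r-T_n)^{-1}\|\ge n^{1/5}\}\to1. \tag{11}$$

*A small spectral radius controls the powers.* Fix $0<a<a'<r$, and write $\langle\cdot\rangle$ for the average over the circle $|z|=a$. Suppose a component belongs only to Step $i$. Single out one of its columns and condition on all the other columns of $Z$. Then
$$F_n=Y_2P_{A_i}Y_1,\qquad P_{A_i}=P_0-ee^\top .$$
Here $Y_1$ and $Y_2$ are fixed contractions, $P_0$ is a fixed projection with range $\mathcal H$, and $e$ is uniform on the unit sphere of $\mathcal H$.

Let $Y$ and $Y_e$ be the compressions of $Y_1Y_2$ to $\mathcal H$ and to $\mathcal H\cap e^\perp$. Put $R=(z-Y)^{-1}$. Cramer's rule gives
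$$e^\top Re=\frac{\det(z-Y_e)}{\det(z-Y)}.$$
The nonzero eigenvalues of $Y_e$ are those of $F_n$. On the event $r_n<a$, the only one outside the circle is $1$, with multiplicity $n-d$. The matrix $Y$ has that eigenvalue with at least the same multiplicity, since it fixes the range of $P_*$. Jensen's formula $\langle\log|z-\lambda|\rangle=\log\max(a,|\lambda|)$ therefore gives
$$\langle\log|e^\top Re|\rangle\le\log(1/a)\qquad\text{on }\{r_n<a\}. \tag{12}$$

Consider the nonnegative variable
$$\Delta=\big\langle\log(\|R\|/|e^\top Re|)\big\rangle .$$
We claim that $\mathrm E\Delta\le\log n+C$. The symmetric part of $R$ is
$$R_s=\tfrac12(R+R^\top)=R\,\{z-\tfrac12(Y+Y^\top)\}\,R^\top .$$
The middle factor has an inverse of norm at most $1/|\operatorname{Im}z|$, and $\|R^{-1}\|\le2$. Thus $\|R\|\le2\|R_s\|/|\operatorname{Im}z|$.

Either the real or the imaginary part of $R_s$ has an eigenvalue of modulus at least $\|R_s\|/2$. Diagonalize that part, write $e=g/\|g\|$ with $g$ standard normal, and condition on the coordinates of $g$ other than the corresponding one, $g_1$. Since $\inf_{c\in\mathbb R}\mathrm E\log|g_1^2+c|>-\infty$ and $\mathrm E\log\|g\|^2\le\log n$, we get
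$$\mathrm E\log|e^\top Re|\ge\log\|R_s\|-\log n-C .$$
The claim follows because $\log|\operatorname{Im}z|$ is integrable on the circle.

The inverse of $z-Y_e$, extended by zero on $e$, is $R-Ree^\top R/(e^\top Re)$. Its norm lies between $1/2$ and $2\|R\|^2/|e^\top Re|$. The identity $(z-BC)^{-1}=z^{-1}\{1+B(z-CB)^{-1}C\}$, with $F_n$ factored through $\mathcal H\cap e^\perp$, shows that on the circle
$$\max\{1,\|(z-T_n)^{-1}\|\}\le\frac3a\,\|(z-Y_e)^{-1}\| .$$
Together with (12), this gives
$$\big\langle\log^+\|(z-T_n)^{-1}\|\big\rangle\le2\Delta+C\qquad\text{on }\{r_n<a\}.$$

On that event the integrand is subharmonic for $|z|>a$, including at infinity, and continuous up to the circle. The Poisson inequality bounds it on $|z|=a'$ by $(a'+a)/(a'-a)$ times its average on $|z|=a$.

Fix $\epsilon>0$. Markov's inequality for $\Delta$ and Cauchy's formula now give a constant $\kappa$, independent of $n$, such that
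$$\|T_n^t\|\le n^\kappa(a')^t\qquad\text{for all }t \tag{13}$$
on $\{r_n<a\}$, apart from an event of probability at most $\epsilon$.

*Conclusion.* In the series $\sum_tr^{-t-1}\|T_n^t\|$, use (10) for $t\le\kappa\log n/\log(r/a')$ and (13) for larger $t$. The second part is bounded. If $\delta$ is chosen small enough, the first part is $O(n^{1/10})$. Hence (10) and (13) together imply $\|(r-T_n)^{-1}\|=O(n^{1/10})$. By (11), $\limsup_n\Pr(r_n<a)\le\epsilon$. Since $\epsilon>0$ and $a<r$ were arbitrary, the proof is complete. ■

## 5 Concluding Remarks

For Gaussian targets and fully trimmable sweeps, the three tools have exact roles in the Monte Carlo variance of linear summaries. Marginalization adds known entries to a partial precision matrix, and so it can only lower the determinant of the completion. Permutation has no effect as long as the sweep remains fully trimmable, and trimming has none. Formula (1) lets candidate samplers be compared before any is run.

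In the proportional limit of the random design model, PCG samplers also dominate their ordinary parents in spectral radius, which is the property van Dyk and Park sought. Since $T_n$ is also the iteration matrix of backfitting, Theorems 4(a) and 5 give the limiting rate of cyclic block least squares on these designs.

The scope of these results is limited in several ways. All comparisons are per iteration and ignore the cost of the enlarged steps. Theorem 1 does not cover nonlinear summaries or targets with nonlinear regressions. Theorems 3–5 do not cover ridge priors, dependent groups of covariates, or a number of steps that grows with $n$. Some restriction on the target is necessary for rate dominance, by the counterexamples cited in Section 1. We do not know whether Lemma 2 holds for expected traces at each finite $n$.
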